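\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mk}{\mathrm{mk}}

\title{A Short Forward-Time Proof of the Finite-Iteration Bounds for\\
Asynchronous Categorical Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaya and Hashemi proved sharp high-probability bounds for discounted asynchronous categorical
temporal-difference learning, in its scalar (CTD) and multivariate (MTD) forms. Their proof
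combines an epoch argument for i.i.d.\ samples with a separate reverse-time argument for a
Markovian trajectory. We give a short, self-contained proof of the whole theorem. The iterates are
compared with a stationary copy of the recursion, whose moments follow, under both sampling models,
from one convexity inequality. Along a trajectory, a quadratic Lyapunov function removes the
initial error at an additive hitting-time cost. The proof uses no martingale concentration
inequality, and it covers every irreducible chain and every initial law. It also gives a smaller
Markovian noise floor.
\end{abstract}

\section{Introduction}
Categorical temporal-difference (TD) methods learn a return distribution by keeping weights on
finitely many atoms at each state \citep{bellemare2017}. The scalar method (CTD) contracts in the
Cram\'er distance \citep{rowland2018}, and the multivariate signed method (MTD) contracts in a
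maximum mean discrepancy (MMD) \citep{wiltzer2024}. The main theorem of
\citet[Theorem~2.1]{kaya2026} bounds the last iterate of both methods when one state is updated at
a time. Three features make it sharp. The noise is measured by a discounted total variance, the
noise floor does not depend on mixing, and the hitting time of the chain is added to the transient
without being multiplied by the effective horizon. The main obstacle along a trajectory is that the
weight of a noise term in the final error depends on the later samples. The existing proof
therefore reverses time.

We avoid this obstacle by never unrolling the recursion. The proof has three steps. First, we run a
stationary copy of the algorithm on the same samples. Second, we write each update as a convex
combination of a perturbed error at the current state and a vector no longer than the error at the
successor. All the noise goes into the first term. Along a trajectory the successor is the next
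current state, so the second term telescopes, for any power of the norm. This bounds the stationary
moments. Third, the same telescoping identity for squares, with hitting times as weights, shows
that the two copies approach each other at the required rate.

\noindent\textbf{Related work.}
The closest proofs are those of \citet{kaya2026} and \citet{peng2026td}. The latter develops the
reverse-time method for scalar TD, and \citet{peng2026q} adapts its hitting-time argument to
Q-learning. From the first two papers we take the scalar weights that dominate the initial error,
and the use of the total variance as a potential that cancels one-step variances. The
total-variance principle is that of \citet{azar2013}. Among recent elementary analyses,
\citet{chandak2026} treats contractive recursions with martingale-difference noise, and
\citet{sharifnassab2026} bound an expected weighted $\ell_1$ error of TD under independent
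sampling. Neither gives the theorem considered here.

Several of our tools are familiar. Stationary laws of constant-step recursions are studied by
\citet{dieuleveut2020}, \citet{huo2023}, and \citet{zeng2026}, and bounding their moments by
setting a drift to zero is the method of \citet{eryilmaz2012}. Pathwise telescoping of a squared TD
error goes back to \citet{schapire1996}, and the cancellation between a state and its successor
underlies the on-policy analysis of \citet{tsitsiklis1997}. Our hitting-time correction is a
perturbed Lyapunov function in the sense of \citet{kushner2003}.

\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We derive the i.i.d.\ and Markovian noise bounds from a single one-step inequality
(Lemma~\ref{lem:step}), proved by convexity and Taylor's formula.
\item We prove the additive hitting-time transient with an explicit quadratic Lyapunov function
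(Proposition~\ref{prop:forget}). This replaces the particle-lifetime estimate that
\citet{kaya2026} import from \citet{peng2026td}.
\item We recover both parts of the theorem as stated, and remove the term
$2\alpha B_\star/(1-\beta_\star)$ from its Markovian noise floor.
\end{enumerate}

\section{Discounted categorical TD learning}\label{sec:setting}
Fix a Markov decision process with finite state space $\X$, finitely many actions, transition
kernel $P$, deterministic rewards $R(s,a)$, and discount factor $\gamma\in(0,1)$. Fix also a policy
$\pi$, and let $Q=P^\pi$ be its state transition matrix. The sample at time $t$ is
$Y_t=(S_t,A_t,S'_t)$, where, given $S_t$ and the past, $A_t\sim\pi(\cdot\mid S_t)$ and
$S'_t\sim P(\cdot\mid S_t,A_t)$. Under \emph{i.i.d.\ sampling}, the samples are independent and
$S_t\sim\rho$, with $\rho_{\min}:=\min_s\rho(s)>0$. Under \emph{Markovian sampling},
$S_{t+1}=S'_t$ and $Q$ is irreducible, possibly periodic, with stationary law $\mu$. In this case
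$\mu_{\min}:=\min_s\mu(s)$, and $h_Q$ is the largest expected hitting time of the reversed kernel
$\hat Q(s,x):=\mu(x)Q(x,s)/\mu(s)$.

Each method $\star\in\{\mathrm C,\mathrm M\}$ stores at state $s$ a measure $\eta(s)$ on $d$ atoms
$\Theta(s)$. It has a projection $\Pi_s$ onto these measures and an affine isometry $I_s$ from them
onto a set $\mathcal D(s)\subseteq\R^d$. We write $|\cdot|$ for the Euclidean norm, and
$\|U\|:=\max_s|U(s)|$ for a family of blocks. For a sample $y=(s,a,s')$, let
$\varphi_y(x):=R(s,a)+\gamma x$ and define the target map
\[
\widehat T_y:=I_s\circ\Pi_s\circ(\varphi_y)_\#\circ I_{s'}^{-1}:\ \mathcal D(s')\to\mathcal D(s),
\]
where $\#$ denotes pushforward. From a fixed $U_0\in\mathcal D:=\prod_s\mathcal D(s)$ and with step
size $\alpha\in(0,1]$, the algorithm is
\begin{equation}\label{eq:rec}
U_{t+1}(S_t)=(1-\alpha)U_t(S_t)+\alpha\widehat T_{Y_t}\bigl(U_t(S'_t)\bigr),\qquad
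U_{t+1}(s)=U_t(s)\quad(s\ne S_t).
\end{equation}

\subsection{The scalar method CTD}
Rewards lie in $[0,1]$, and $\eta(s)$ is a probability law on $\theta_1(s)<\dots<\theta_d(s)$. The
distance is the Cram\'er distance, that is, the $L^2(\R)$ distance between distribution functions.
The coordinates of $I_s\eta(s)$ are
$(\theta_{j+1}(s)-\theta_j(s))^{1/2}F_{\eta(s)}(\theta_j(s))$ for $j<d$, followed by a zero. The
projection splits a point mass between its two neighboring atoms by linear interpolation, and clips
at the ends of the grid. Put $\beta_{\mathrm C}:=\sqrt\gamma$.

\subsection{The multivariate method MTD}
Rewards lie in $[0,1]^q$, and $\eta(s)$ is a signed measure of mass one on $d$ distinct points of
$\R^q$. The distance is the MMD of a continuous characteristic kernel $\kappa$ whose semimetric
$d_\kappa(x,x'):=\kappa(x,x)+\kappa(x',x')-2\kappa(x,x')$ is shift invariant and homogeneous of
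degree $c\in(0,2)$. The map $I_s$ multiplies the weight vector by the square root of the Gram
matrix of $\Theta(s)$, and $\Pi_s$ is the nearest-point map in MMD. Put
$\beta_{\mathrm M}:=\gamma^{c/2}$.

\subsection{Finite-iteration guarantees}
Let $U^*\in\mathcal D$ be the embedded fixed point of the projected distributional Bellman
operator. The error, the noise at the fixed point, and its variance are
\[
e_t:=\|U_t-U^*\|,\qquad \xi(y):=\widehat T_y\bigl(U^*(s')\bigr)-U^*(s),\qquad
\sigma^2(s):=\E\bigl[|\xi(Y)|^2\mid S=s\bigr].
\]
Let $B_{\mathrm C}:=\max_s(\theta_d(s)-\theta_1(s))^{1/2}$. For MTD, $B_{\mathrm M}$ may be any
upper bound on $|\xi|$, such as the supremum over states and rewards used by \citet{kaya2026}. We
drop the index $\star$ and write
\[
\beta:=\beta_\star,\qquad b:=B_\star,\qquad u:=(I-\beta^2Q)^{-1}\sigma^2,\qquad v:=\max_su(s).
\]
Thus $v$ is the discounted total variance $\mathrm{TV}_{\star,\max}$. For $p\ge2$, set
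\begin{equation}\label{eq:rp}
r_p:=\sqrt{3p\alpha v\Bigl(1+\frac{3p\alpha}{1-\beta}\Bigr)}+3p\alpha b.
\end{equation}
Parts 1 and 2 below are Theorem~2.1 of \citet{kaya2026}. The last sentence is an addition.

\begin{theorem}[Discounted CTD and MTD]\label{thm:main}
For a universal constant $C_F\ge1$, which can be taken to be $2^{15}$, both methods satisfy the
following for every $\ell\ge1$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Let the sampling be i.i.d., let $\alpha\le(1-\beta^2)/(2^{11}C_F\ell)$, and put
\[
N:=\sqrt{6C_F\alpha v\ell}+2C_F\alpha b\ell,\qquad
L:=\Bigl\lceil\frac{\log8}{\alpha\rho_{\min}(1-\beta)}\Bigr\rceil.
\]
If $K\in\mathbb N$ and $D_0\ge\max\{e_0,2N\}$, then $e_{KL}\le2N+2^{-K}D_0$ with probability at
least $1-16KL|\X|(\log_2L+3)e^{-\ell}$.
\item Let the sampling be Markovian with any law of $S_0$, let $\alpha\le1-\beta$ and
$\varepsilon_0,\delta\in(0,1]$, and put
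\begin{gather*}
N^{\mk}:=\ell\sqrt{2C_F\alpha(4v+3b^2)}+2C_F\alpha b\ell+\frac{2\alpha b}{1-\beta},\\
L_{\mk}:=\Bigl\lceil8\Bigl(\frac1{\alpha\mu_{\min}(1-\beta)}+h_Q\Bigr)\Bigr\rceil,\qquad
K_{\mk}:=\Bigl\lceil\log_2\frac{2|\X|}{\delta\varepsilon_0\mu_{\min}}\Bigr\rceil.
\end{gather*}
If $T\ge K_{\mk}L_{\mk}$, then $e_T\le\varepsilon_0e_0+N^{\mk}$ with probability at least
$1-\delta/2-4|\X|e^{-\ell}/\mu_{\min}$.
\end{enumerate}
Moreover, part 2 holds with $N^{\mk}$ replaced by $68r_{2\ell}\le N^{\mk}$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\bar e_t$ be the error of a stationary copy of \eqref{eq:rec}. Then
$e_T\le M_Te_0+\bar e_0+\bar e_T$, where $M_T$ is the largest entry of a noiseless scalar TD
recursion started from the all-ones vector. We append to the error at $s$ a deterministic
coordinate that decreases with $u(s)$. The drift of this coordinate cancels the noise variance in
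the $p$th power of the norm, and stationarity gives $\|\bar e_0\|_{L^p}\le17r_p$. A second drift
computation bounds a moment of $M_T$, and Markov's inequality finishes both parts.
Appendices~\ref{app:common}--\ref{app:analysis} contain the complete proof.
\end{proof}

\noindent\textbf{Interpretation.}
When $\alpha\ell\le1-\beta$, the floor $68r_{2\ell}$ is $O(\sqrt{\alpha v\ell}+\alpha b\ell)$. A
trajectory then has the same floor as independent samples, including the power of $\ell$. For
example, on the fine CTD grids of their Corollary~2.2, \citet{kaya2026} show that
$v\le4/(1-\gamma)$ and $b=(1-\gamma)^{-1/2}$. A step size of order $(1-\gamma)\varepsilon^2/\ell$
now gives accuracy $\varepsilon\le1$ after
$\tilde O(\mu_{\min}^{-1}(1-\gamma)^{-2}\varepsilon^{-2}+h_Q)$ transitions, without their term
$\mu_{\min}^{-1}(1-\gamma)^{-5/2}\varepsilon^{-1}$. This example is our only use of a result of
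that paper. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
Task & \citet{kaya2026} & This paper\\
\midrule
i.i.d.\ sampling & Propagation matrices, Hilbert-space Freedman inequality, stopping times,
induction over epochs & Lemma~\ref{lem:step} at the worst state, Minkowski's inequality\\
Markovian noise & Reversed trajectory, operator weights, anchored Poisson equations, energy bound,
Khasminskii and Freedman inequalities & Lemma~\ref{lem:step}, telescoping, Kac's formula\\
Markovian initial error & Killed-particle representation and lifetime bound, cited from
\citet{peng2026td} & Telescoping of squares, Kac's formula\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}
The discounted bounds for CTD and MTD follow from one-step drift computations in forward time. The
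argument needs only that each sampled target is a $\beta$-Lipschitz map between closed convex
Euclidean sets. We have not optimized the value of $C_F$. The stationary copy requires a constant
step size, and we do not treat the fixed-horizon theorem or the lower bounds of \citet{kaya2026}.

\appendix

\section{Common ingredients}\label{app:common}
Both parts of Theorem~\ref{thm:main} have $\alpha\le1-\beta$, which we assume from now on. Put
\[
g:=1-\beta,\qquad \lambda:=\alpha\beta\le\beta(1-\beta)\le\tfrac14.
\]
Let $\mathcal F_t$ be generated by the initial iterates, $Y_0,\dots,Y_{t-1}$, and $S_t$, and let
$\E_t:=\E[\,\cdot\mid\mathcal F_t]$. For any state-indexed process $f_t(s)$, when the time $t$ is
understood, we abbreviate
\[
f:=f_t(S_t),\qquad f':=f_t(S'_t),\qquad f^+:=f_{t+1}(S_t).
\]
Besides elementary inequalities, we use two classical facts. \emph{Kac's formula} says that a
finite irreducible chain started at $s$ first returns to $s$ after $1/\mu(s)$ steps on average. The
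\emph{Krylov--Bogolyubov theorem} says that a Markov kernel on a compact metric space has an
invariant probability law if it maps continuous functions to continuous functions.

The next two lemmas concern Markovian sampling. Let
$H(s,x):=\E[\min\{t\ge0:S_t=x\}\mid S_0=s]$ and $h:=\max_{s,x}H(s,x)$. Conditioning on the first
step if $s\ne x$, and using Kac's formula if $s=x$, gives
\begin{equation}\label{eq:kac}
\sum_{s'}Q(s,s')H(s',x)=H(s,x)-1+\frac{\mathbf 1\{s=x\}}{\mu(x)}.
\end{equation}
The reversed chain is needed only to express our bounds in terms of $h_Q$. The argument is the
standard random-target one \citep[Chapter~10]{levin2017}.

\begin{lemma}[Hitting times]\label{lem:hit}
We have $h\le2h_Q$.
\end{lemma}
\begin{proof}
From a stationary start, the probability that $S_0,\dots,S_t$ all avoid $x$ is the same for $Q$ and
$\hat Q$. Summing over $t$ gives $\sum_s\mu(s)H(s,x)\le h_Q$. By \eqref{eq:kac}, the function
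$k(s):=\sum_x\mu(x)H(s,x)$ satisfies $Qk=k$. It is therefore constant and equals its $\mu$-average,
which is at most $h_Q$. Now average $H(s,x)\le H(s,x')+H(x',x)$ over $x'\sim\mu$.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:tele}
Let $f_t:\X\to\R$ be bounded and $\mathcal F_t$-measurable, with $f_{t+1}(s)=f_t(s)$ for
$s\ne S_t$. Define
\[
V_t:=\sum_sf_t(s)-\lambda f_t(S_t),\qquad G_t:=\sum_sH(S_t,s)f_t(s),\qquad
\omega_t:=1-\lambda\mathbf 1\{S_{t+1}=S_t\}.
\]
Then
\begin{align}
V_{t+1}-V_t&=\omega_t\bigl(f^+-(1-\lambda)f-\lambda f'\bigr),\label{eq:V}\\
\E_t[G_{t+1}-G_t]&=\E_t\bigl[H(S_{t+1},S_t)f^+\bigr]-\sum_{s\ne S_t}f_t(s).\label{eq:G}
\end{align}
\end{lemma}
\begin{proof}
If $S_{t+1}\ne S_t$, then $V_{t+1}-V_t=f^+-f-\lambda f'+\lambda f$. Otherwise $f'=f$ and
$V_{t+1}-V_t=(1-\lambda)(f^+-f)$. This proves \eqref{eq:V}. For \eqref{eq:G}, apply \eqref{eq:kac}
to the terms with $s\ne S_t$ and use $H(S_t,S_t)=0$ for the remaining one.
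\end{proof}

\section{CTD and MTD details}\label{app:details}
The following standard properties \citep{rowland2018,wiltzer2024} are all that we need from the two
methods.

\begin{lemma}[Sampled targets]\label{lem:structure}
Each $\mathcal D(s)$ is closed and convex, each $\widehat T_y$ is $\beta$-Lipschitz,
$\E[\xi(Y)\mid S=s]=0$, and $|\xi|\le b$.
\end{lemma}
\begin{proof}
The set $\mathcal D(s)$ is a linear image of a simplex or of an affine hyperplane, so it is closed
and convex.

For CTD, the distribution function of $\Pi_s\eta$ is $0$ below $\theta_1(s)$, is $1$ from
$\theta_d(s)$ on, and equals the average of $F_\eta$ on each cell of the grid. This holds for point
masses, and hence for mixtures. So $\Pi_s$ is affine, and it is nonexpansive by Jensen's
inequality. A change of variables shows that $(\varphi_y)_\#$ multiplies squared Cram\'er distances
by $\gamma$. Any two laws on $\Theta(s)$ are within distance $B_{\mathrm C}$, so $|\xi|\le b$.

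For MTD, $\Pi_s$ acts on kernel mean embeddings as the orthogonal projection onto a
finite-dimensional affine subspace. It is therefore affine and nonexpansive. If $\zeta=\eta-\eta'$
has mass zero, then $\mathrm{MMD}(\eta,\eta')^2=-\frac12\iint d_\kappa\,d\zeta\,d\zeta$, and
$(\varphi_y)_\#$ multiplies this by $\gamma^c$. The bound $|\xi|\le b$ holds by definition.

In both cases $\widehat T_y$ is $\beta$-Lipschitz. Since $I_s\Pi_s$ is affine, the embedded
projected Bellman operator is $U\mapsto(\E[\widehat T_Y(U(S'))\mid S=s])_s$. This is a
$\beta$-contraction of $\mathcal D$, and its fixed-point equation says that $\xi$ is centered.
\end{proof}

\section{Analysis of the recursion}\label{app:analysis}

\subsection{A stationary copy}
By Lemma~\ref{lem:structure}, the recursion \eqref{eq:rec} preserves the compact set
$\mathcal K:=\{U\in\mathcal D:\|U-U^*\|\le b/g\}$, because
$(1-\alpha)b/g+\alpha(\beta b/g+b)=b/g$. Under either sampling model, $(S_t,U_t)$ is a Markov chain
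that moves by finitely many continuous maps, with probabilities depending only on $S_t$. By the
Krylov--Bogolyubov theorem, it has an invariant law on $\X\times\mathcal K$. The state marginal of
this law is $\rho$ or $\mu$, respectively.

Suppose that $S_0$ has this marginal. Draw $\bar U_0$ from the invariant law conditioned on $S_0$,
using fresh randomness, and run \eqref{eq:rec} from $\bar U_0$ on the same samples as $U_t$. Then
$(S_t,\bar U_t)$ is stationary. Put
\[
W_t:=\bar U_t-U^*,\qquad \bar e_t:=\|W_t\|\le b/g.
\]
To compare the two copies, define weights $z_t(s)\in[0,1]$ by $z_0\equiv1$ and
\begin{equation}\label{eq:z}
z^+=(1-\alpha)z+\lambda z',\qquad z_{t+1}(s)=z_t(s)\quad(s\ne S_t),
\end{equation}
and let $M_t:=\max_sz_t(s)$. Since the targets are $\beta$-Lipschitz, induction gives
$|U_t(s)-\bar U_t(s)|\le z_t(s)\|U_0-\bar U_0\|$. Hence
\begin{equation}\label{eq:split}
e_T\le M_T(e_0+\bar e_0)+\bar e_T\le M_Te_0+\bar e_0+\bar e_T.
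\end{equation}

\subsection{Moments of the stationary error}
Fix $p\ge2$, and write $m:=3p\alpha$ and $r:=r_p$. By \eqref{eq:rp},
\begin{equation}\label{eq:r}
mv\le r^2,\qquad m^2v\le gr^2,\qquad mb\le r.
\end{equation}
When $r>0$, we append one coordinate to each block of the error:
\[
\psi(s):=2r-\frac{m\,u(s)}{r}\in[r,2r],\qquad X_t(s):=\bigl(W_t(s),\psi(s)\bigr).
\]
Note that $|\psi(s)-\psi(s')|\le mv/r\le\sqrt{mv}$ for all $s,s'$.

\begin{lemma}[One-step inequality]\label{lem:step}
Suppose that $r>0$ and $mg\le1/4$, and let $f_t(s):=|X_t(s)|^p$. For every random variable $\omega$
with values in $[1-\alpha,1]$,
\begin{equation}\label{eq:step}
\E_t\bigl[\omega\bigl(f^+-(1-\lambda)f-\lambda f'\bigr)\bigr]\le\alpha g\bigl((4r)^p-f\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We omit the time index and write $\xi:=\xi(Y)$. We first split the update. By \eqref{eq:rec},
\begin{equation}\label{eq:W}
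W^+=(1-\alpha)W+\alpha\xi+\lambda J,\qquad
J:=\frac{\widehat T_Y(\bar U(S'))-\widehat T_Y(U^*(S'))}{\beta},\qquad |J|\le|W'|.
\end{equation}
Since $1-\lambda-\alpha g=1-\alpha$, this can be written as
\[
X^+=(1-\lambda)\Bigl(X+\frac{\alpha}{1-\lambda}\Delta\Bigr)+\lambda\bigl(J,\psi(S')\bigr),\qquad
\Delta:=\Bigl(\xi-gW,\ \beta\bigl(\psi(S)-\psi(S')\bigr)\Bigr).
\]
The vector $(J,\psi(S'))$ is no longer than $X'$, so convexity of $|\cdot|^p$ gives
\begin{equation}\label{eq:jensen}
f^+-(1-\lambda)f-\lambda f'\le
(1-\lambda)\Bigl(\Bigl|X+\frac{\alpha}{1-\lambda}\Delta\Bigr|^p-|X|^p\Bigr).
\end{equation}

Next, we expand the right-hand side. By \eqref{eq:r}, $mg\le1/4$, and $r\le|X|$,
\[
m|\Delta|\le mb+mg|W|+\sqrt{m\cdot m^2v}\le r+\tfrac14|W|+\tfrac12r\le2|X|.
\]
As $\alpha/(1-\lambda)\le4\alpha/3=4m/(9p)$, the displacement of $X$ in \eqref{eq:jensen} has
length at most $|X|/p$. Along it, the Hessian of $|\cdot|^p$ has norm at most
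$p(p-1)(1+1/p)^{p-2}|X|^{p-2}\le3p^2|X|^{p-2}$. By Taylor's formula, \eqref{eq:jensen} is at most
$p\alpha|X|^{p-2}(\langle X,\Delta\rangle+2p\alpha|\Delta|^2)$. Moreover, $\alpha\le g$ gives
\[
(\omega-1)\langle X,\Delta\rangle\le\alpha|X||\Delta|\le\tfrac g4|X|^2+\alpha|\Delta|^2.
\]
Since $2p\alpha+\alpha\le m$, we obtain
\begin{equation}\label{eq:taylor}
\omega\bigl(f^+-(1-\lambda)f-\lambda f'\bigr)\le
p\alpha|X|^{p-2}\Bigl[\langle X,\Delta\rangle+m|\Delta|^2+\tfrac g4|X|^2\Bigr].
\end{equation}

Finally, we take conditional expectations. The equation $u=\sigma^2+\beta^2Qu$ gives
\[
\beta(Qu-u)=-\sigma^2+g(\beta Qu+u)\le-\sigma^2+2gv.
\]
Using this, $\E_t\xi=0$, $r\le\psi\le2r$, and \eqref{eq:r}, we find
\begin{align*}
\E_t\langle X,\Delta\rangle&=-g|W|^2+\frac{m\psi(S)}{r}\,\beta(Qu-u)(S)
\le-g|W|^2-m\sigma^2(S)+4gr^2,\\
m\,\E_t|\Delta|^2&\le m\sigma^2(S)+mg^2|W|^2+m^2v\le m\sigma^2(S)+\tfrac g4|W|^2+gr^2.
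\end{align*}
The variances cancel in the sum. Since $|W|^2\ge|X|^2-4r^2$, the square bracket in
\eqref{eq:taylor} has conditional mean at most $\frac g2(16r^2-|X|^2)$. The tangent-line inequality
for the convex function $x\mapsto x^{p/2}$ at $x=|X|^2$ gives
$\frac p2|X|^{p-2}(16r^2-|X|^2)\le(4r)^p-|X|^p$, and \eqref{eq:step} follows.
\end{proof}

\begin{proposition}[Stationary error]\label{prop:moment}
Let $n:=|\X|$ under i.i.d.\ sampling and $n:=1/\mu_{\min}$ under Markovian sampling. If $p\ge2$ and
$2^p\ge n$, then $\|\bar e_0\|_{L^p}\le17r_p$.
\end{proposition}
\begin{proof}
If $b=0$ or $mg>1/4$, then $\bar e_0\le b/g\le4mb\le4r$. Otherwise Lemma~\ref{lem:step} applies,
and we use it at $t=0$.

Under i.i.d.\ sampling, $S_1$ is independent of $\bar U_1$. The invariant law is therefore a
product, and $Y_0$ is independent of $\bar U_0$. Choose $s$ to maximize $\E f_0(s)$. Then
\[
\E[f'\mid S_0=s]\le\E f_0(s)=\E[f\mid S_0=s]=\E[f^+\mid S_0=s],
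\]
where the last equality holds because $0=\E f_1(s)-\E f_0(s)=\rho(s)\E[f^+-f\mid S_0=s]$. So, given
$S_0=s$, the left side of \eqref{eq:step} with $\omega=1$ has nonnegative mean. Hence
$\E f_0(s)\le(4r)^p$, and summing over the states gives $\E\bar e_0^{\,p}\le n(4r)^p\le(8r)^p$.

Under Markovian sampling, take $\omega=\omega_0$. By \eqref{eq:V}, the left side of \eqref{eq:step}
has mean $\E V_1-\E V_0=0$. This bounds the error at the current state:
\[
\E|W|^p\le\E f\le(4r)^p.
\]
To reach the other states, apply \eqref{eq:G} to the process $|W_t(s)|^p$, for which
$\E G_1=\E G_0$. By \eqref{eq:W}, both $|W|$ and $|W^+|$ are at most the
$\mathcal F_0$-measurable variable $\Gamma:=|W|+\alpha b+\bar e_0/4$. Therefore, by
\eqref{eq:kac},
\[
\E\bar e_0^{\,p}\le\E\sum_s|W_0(s)|^p=\E\bigl[|W|^p+H(S_1,S_0)|W^+|^p\bigr]
\le\E\frac{\Gamma^p}{\mu(S_0)}\le2^p\,\E\Gamma^p.
\]
Minkowski's inequality gives $\|\bar e_0\|_{L^p}\le8r+2\alpha b+\frac12\|\bar e_0\|_{L^p}$. The
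claim follows because $\bar e_0$ is bounded and $4\alpha b\le r$.
\end{proof}

\subsection{Decay of the initial error}
The weights \eqref{eq:z} depend only on the samples, so the next result does not need a stationary
start.

\begin{proposition}[Initial error]\label{prop:forget}
Let $T\ge0$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Under i.i.d.\ sampling, if $p\ge1$ and $p\alpha g\le1/2$, then
$\E M_T^p\le|\X|\exp(-\frac34p\alpha g\rho_{\min}T)$.
\item Under Markovian sampling with any law of $S_0$, we have $\E M_T^2\le3|\X|\exp(-2T/L_{\mk})$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first statement, let $a_t:=\max_s\E z_t(s)^p$. Since $Y_t$ is independent of $z_t$,
Minkowski's inequality in \eqref{eq:z} gives
\[
\E[z_{t+1}(s)^p\mid S_t=s]\le(1-\alpha g)^pa_t\le(1-\tfrac34p\alpha g)a_t.
\]
Given $S_t\ne s$, the same moment is at most $a_t$. Thus
$a_{t+1}\le(1-\frac34p\alpha g\rho_{\min})a_t$, and we conclude with $a_0=1$ and
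$\E M_T^p\le|\X|a_T$.

For the second statement, apply Lemma~\ref{lem:tele} to $f_t(s):=z_t(s)^2$. Put
$\tilde z:=(1-\alpha)z/(1-\lambda)\in[0,z]$, so that $z^+=(1-\lambda)\tilde z+\lambda z'$ and
$(1-\lambda)(z-\tilde z)=\alpha gz$. Expanding the square and using $\lambda\le1/4$,
\[
f^+-(1-\lambda)f-\lambda f'=(1-\lambda)(\tilde z^2-z^2)-\frac{1-\lambda}{\lambda}(z^+-\tilde z)^2
\le-\alpha gz^2-3(z^+-\tilde z)^2.
\]
We also have $\omega_t\ge3/4$ and $f^+\le2z^2+2(z^+-\tilde z)^2$. So \eqref{eq:V}, \eqref{eq:G},
and \eqref{eq:kac} give
\begin{align*}
\E_t[V_{t+1}-V_t]&\le-\tfrac34\alpha gz^2-\tfrac94\E_t(z^+-\tilde z)^2,\\
\E_t[G_{t+1}-G_t]&\le2(\mu_{\min}^{-1}-1)z^2+2h\,\E_t(z^+-\tilde z)^2-\sum_{s\ne S_t}f_t(s).
\end{align*}
Let $\Lambda:=3/(\alpha g\mu_{\min})+h$ and $\Phi_t:=\Lambda V_t+G_t$. Adding $\Lambda$ times the
first inequality to the second yields
\[
\E_t[\Phi_{t+1}-\Phi_t]\le-\sum_sf_t(s),\qquad\text{while}\qquad
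\tfrac34\Lambda\sum_sf_t(s)\le\Phi_t\le(\Lambda+h)\sum_sf_t(s).
\]
Hence $\E\Phi_T\le(\Lambda+h)|\X|e^{-T/(\Lambda+h)}$. As $h\le\Lambda$, this gives
$\E M_T^2\le\frac83|\X|e^{-T/(\Lambda+h)}$. Finally, Lemma~\ref{lem:hit} shows that
$\Lambda+h\le3/(\alpha g\mu_{\min})+4h_Q\le L_{\mk}/2$.
\end{proof}

\subsection{Main result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_F:=2^{15}\ge7\cdot68^2$ and $p:=2\ell$, so that
\[
r_p=\sqrt{6\alpha v\ell\,(1+6\alpha\ell/g)}+6\alpha b\ell.
\]
Part 1 is trivial if $K=0$, so let $K\ge1$. We may assume that $e^\ell\ge n$, with $n$ as in
Proposition~\ref{prop:moment}, since the asserted probabilities are negative otherwise. Then
$2^p\ge n$. Consider the event
\[
\mathcal B_T:=\{e_T>M_Te_0+68r_p\},
\]
which depends only on the samples. By stationarity and Proposition~\ref{prop:moment},
$\|\bar e_0+\bar e_T\|_{L^p}\le34r_p$. So \eqref{eq:split} and Markov's inequality give
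$\Pr(\mathcal B_T)\le2^{-p}\le e^{-\ell}$ under i.i.d.\ sampling, and under Markovian sampling with
$S_0\sim\mu$. Every law of $S_0$ has density at most $1/\mu_{\min}$ with respect to $\mu$. Thus
$\Pr(\mathcal B_T)\le e^{-\ell}/\mu_{\min}$ for any Markovian start.

In part 1, the step-size condition implies $\alpha\ell\le g/4$. Hence $68r_p\le N$ and
$p\alpha g\le1/2$. Proposition~\ref{prop:forget} gives
$\E M_{KL}^p\le|\X|8^{-3pK/4}\le|\X|4^{-pK}$, so
\[
\Pr(M_{KL}>2^{-K})\le|\X|2^{-pK}\le|\X|e^{-\ell}.
\]
Therefore $e_{KL}\le2^{-K}e_0+N$ with probability at least $1-2|\X|e^{-\ell}$, which implies
part 1.

In part 2, we have $1+6\alpha\ell/g\le7\ell$, so
$68r_p\le\ell\sqrt{6C_F\alpha v}+408\alpha b\ell\le N^{\mk}$. Since $K_{\mk}\ge1$ and $e^2>6$, we
have $3e^{-2K_{\mk}}\le2\cdot4^{-K_{\mk}}$. For $T\ge K_{\mk}L_{\mk}$,
Proposition~\ref{prop:forget} and the definition of $K_{\mk}$ then give
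\[
\Pr(M_T>\varepsilon_0)\le\frac{2|\X|\,4^{-K_{\mk}}}{\varepsilon_0^2}
\le\frac{\delta^2\mu_{\min}^2}{2|\X|}\le\frac\delta2.
\]
Therefore $e_T\le\varepsilon_0e_0+68r_{2\ell}$ with probability at least
$1-\delta/2-e^{-\ell}/\mu_{\min}$. This proves part 2 and the final assertion.
\end{proof}

\end{document}
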